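# The Exact Cost of Private and Byzantine-Proof Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative decision-making, agents on a network face the same stochastic problem and exchange messages to share the cost of exploration. We determine the optimal asymptotic group regret when the honest agents require differential privacy and an unknown set $F$ of byzantine agents may lie and tamper with what it relays. For algorithms that do not know the network $G$, the answer is $\tau(G-F)\,c^*\ln T$. Here $c^*$ is the optimal constant for one private agent, and $\tau$ is the fractional covering number of the sets of agents that an adversary could cut off. Both bounds are black-box reductions, so they apply to multi-armed, structured and contextual bandits alike. One decentralized algorithm attains the bound on every network and against every tolerated byzantine set. It needs no signatures, connectivity or honest majority, and it tolerates Huber contamination of every link at any rate below $1/2$.

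**Keywords:** multi-armed bandits; differential privacy; byzantine agents; asymptotic optimality

## 1 Introduction

A group of $M$ agents that pools its observations needs to explore only as much as a single agent does. Two concerns stand in the way of such pooling. An agent's observations may be confidential, and the agents it listens to may be lying.

Dubey and Pentland [6] brought both concerns to the cooperative bandit problem, with the requirement that agents know nothing about the network. They gave one algorithm for private communication and another for randomly contaminated messages, with regret governed by a clique covering number. They asked whether the two protections can be combined, whether corruption can be adversarial, and whether the results extend to contextual problems.

Later work handles adversarial agents by filtering the reports of immediate neighbors [11, 22]. This limits an agent's gain to the size of its neighborhood, so on a bounded-degree network the group regret bounds remain linear in $M$. Hu, Wang and Chen [11] regard communication beyond one hop as inherently unsafe.

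We show that relayed evidence can be used safely, and we compute exactly how much it is worth. Our contributions are the following.

1. We introduce the *pocket number* $\tau$ of a network. We prove that every private, byzantine-proof protocol can be forced to incur group regret $(\tau(G-F)\,c^*-o(1))\ln T$, where $c^*$ is the best constant available to a single private agent.

2. We convert any single-agent algorithm with regret $(c+o(1))\ln T$ into a protocol with the same privacy guarantee and group regret at most $(\tau(G-F)\,c+o(1))\ln T$, at every instance with a unique optimal decision. The costs of privacy and of byzantine-tolerance therefore multiply. The agents divide the exploration optimally even on networks where byzantine agreement is impossible.

3. We evaluate $\tau$ on several families of networks. On bounded-degree expanders, under the fault model of [11, 22], the whole group has regret within a constant factor of a single agent's. The bound of [11] is larger by a factor of order $M\ln T$.

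Section 2 sets up the problem. Section 3 gives the lower bound and Section 4 the algorithm. Examples and related work follow, and the Appendix completes the proofs.

## 2 Background and Preliminaries

**The Cooperative Decision Problem.** There are $K$ decisions and a known class $\Theta$ of instances. An instance $\theta$ gives each decision $k$ a distribution over outcomes, with mean reward $\mu_k$. Write $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$, and let $\Delta$ be the smallest positive gap.

In each round, each agent $i\in[M]$ has a *record* that lists one outcome for every decision. Records are i.i.d. across agents and rounds. The agent chooses a decision $A_{i,t}$ and sees only the corresponding outcome. The regret of a set $C$ of agents is
$$R_C(T)=\sum_{i\in C}\sum_{t\le T}\mathbb E\,\Delta_{A_{i,t}}.$$
In a multi-armed bandit, the outcome is the reward. In a contextual bandit with finitely many contexts, or an episodic tabular MDP, a decision is a policy.

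**Communication Protocol.** The agents are the vertices of an undirected graph $G$, which need not be connected. After each round, an agent may broadcast a message to its neighbors. A receiver knows which neighbor sent a message, but nothing else is authenticated.

Agents know $M$ and their own identities. They know neither the horizon nor $G$, and they learn of a neighbor only by hearing from it. We write $G[C]$ for the subgraph induced by $C$, and $G-F$ for $G[[M]\setminus F]$.

**Byzantine Agents.** The agents share a trust assumption $(\mathcal B,\ell)$. Here $\mathcal B$ is a nonempty family of subsets of $[M]$, closed under taking subsets, and $\ell\ge0$ is an integer. A network with a byzantine set, $(G,F)$, is *legal* if $F\in\mathcal B$ and every agent outside $F$ has at most $\ell$ neighbors in $F$. Agents outside $F$ are *honest*. Two cases are standard:

- In the *$f$-total model*, $\mathcal B$ contains the sets of size at most $f$, and $\ell=M$.
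- In the *$\ell$-local model*, $\mathcal B$ contains all sets.

An adversary chooses the messages of $F$. It knows $\theta$, $G$ and the entire past, but not future records or coin flips. It may send different messages to different neighbors, or send nothing.

We also allow Huber contamination at every hop. Each transmission between honest neighbors falls under the adversary's control with probability at most $\rho$, conditionally on the past. The rate $\rho<1/2$ is unknown to the agents. A strategy of the adversary is called an *attack*.

A protocol is *byzantine-proof* if every honest agent has regret $o(T^a)$ for all $a>0$, under every instance, legal pair and attack.

**Differential Privacy.** The definition in [6] protects a message with the sender's actions held fixed. Since actions also reveal rewards, we protect both.

**Definition 1** (Private protocol, after [7]). Consider any randomized environment that exchanges messages with agent $i$, sees its decisions, and produces an output $O$. A protocol is *$(\epsilon,\delta)$-private* if, for every $i$, every such environment, every event $E$, and any two record sequences of $i$ that differ in one round,
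$$\Pr(O\in E)\le e^\epsilon\,{\Pr}'(O\in E)+\delta .$$

The guarantee thus holds even if all other agents collude. We fix $(\epsilon,\delta)$ throughout, and allow $\epsilon=\infty$ to mean that there is no constraint.

**The Single-Agent Benchmark.** A single-agent algorithm is *consistent* if its regret $r(n)$ after $n$ rounds is $o(n^a)$ for all $a>0$ and all $\theta\in\Theta$. Define
$$c^*(\theta)=\inf\ \liminf_{n\to\infty}\frac{r(n)}{\ln n},$$
where the infimum is over consistent private algorithms that do not know the horizon. Without privacy, this is the constant studied by Lai and Robbins [13] and Graves and Lai [9]. With privacy, it is known for Bernoulli rewards.

**Theorem 1** (Azize et al. [2]). *For Bernoulli bandits with means in $(0,1)$, $0<\epsilon<\infty$ and $\delta=0$,*
$$c^*(\theta)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm d_\epsilon(\mu_k,\mu_*)},\qquad \mathrm d_\epsilon(x,y)=\min_{z\in[x,y]}\{\epsilon(z-x)+\mathrm{kl}(z,y)\}.$$
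*For each $\eta>0$, one private algorithm has $\limsup_n r(n)/\ln n\le(1+\eta)c^*(\theta)$ at every such instance.*

## 3 Limits of Byzantine-Proof Cooperation

### 3.1 Pockets

Suppose that all the outside neighbors of a set of agents could be byzantine together. Then everything the set hears from outside could be fabricated, and it must gather enough evidence by itself.

**Definition 2** (Pocket number). Let $H$ be a graph on a subset of the agents. For a vertex set $S$, let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. A nonempty connected set $S$ is a *pocket* of $H$ if $\partial S\in\mathcal B$ and every member of $S$ has at most $\ell$ neighbors in $\partial S$. The *pocket number* is
$$\tau(H)=\min\Big\{\sum_i z_i\ :\ z\ge0,\ \ \sum_{i\in S}z_i\ge1\text{ for every pocket }S\text{ of }H\Big\}.\tag{1}$$

An optimal $z$ has entries in $[0,1]$. In the $f$-total model, the pockets are the components that can be left after deleting at most $f$ vertices.

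### 3.2 The Lower Bound

**Theorem 2.** *Fix a private, byzantine-proof protocol, an instance $\theta$ and a legal pair $(G,F)$. Let the agents of $F$ stay silent, and let no link be contaminated. Then every pocket $S$ of $G-F$ satisfies $\liminf_T R_S(T)/\ln T\ge c^*(\theta)$. Consequently,*
$$\liminf_{T\to\infty}\frac{R_{[M]\setminus F}(T)}{\ln T}\ \ge\ \tau(G-F)\,c^*(\theta).$$

*Proof (Sketch).* A byzantine boundary can simulate the world outside a pocket as it would behave under $\theta$, whatever the true instance is. The pocket and this simulation together form a consistent, private single-agent algorithm. The normalized individual regrets are therefore feasible in (1). The Appendix has the details. ∎

**Remark 1** (Knowledge of the Network). The proof uses only subgraphs of $G$. It therefore also applies when agents know $G$ but links may be down.

If $\ell=M$, the case $F=\emptyset$ holds even for a protocol designed for the one network $G$ with reliable links. The possibility of an attack costs a factor $\tau(G)$ although no attack occurs.

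## 4 Private and Byzantine-Proof Decision-Making

Matching Theorem 2 requires unequal shares of exploration. On a path in the $1$-total model, the two endpoints should do all of it, and $\tau=2$. Equal shares would cost $M$.

The agents cannot simply solve (1). They do not know $G$ or $F$, and the adversary can describe a different network to each of them. Our algorithm reaches the value of (1) without computing it.

### 4.1 Certifying a Decision

Let $\mathsf{Alg}$ be a private single-agent algorithm, which may know its horizon. Let $r(n)$ be its regret at $\theta$ with horizon $n$.

A *trial* of length $n$ is a fresh run of $\mathsf{Alg}$ for $n$ rounds. Its *winner* is the decision played in a uniformly random one of those rounds. Thus
$$\mathbb E\,\Delta_{\text{winner}}=\frac{r(n)}n,\qquad \Pr(\text{the winner is suboptimal})\le\frac{r(n)}{n\Delta}.\tag{2}$$

**Protocol Description.** Each trial is a vote for its winner. The vote is split into $V$ tokens, which are spent one at a time. An agent keeps a separate count of tokens for each hypothesis $B$ about the byzantine set. Under hypothesis $B$, it ignores all messages from $B$.

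The count should rise by one token per stage under every hypothesis. An agent contributes whenever its total shortfall, summed over hypotheses, reaches $V$. An agent that belongs to many lagging pockets is therefore the first to act.

---

**Algorithm 1.** $\mathsf{Certify}(n,L,m)$ for agent $i$

Set $V=3M^3|\mathcal B|(L+1)$, $Z=V(L+1)$ and $D=(Z+1)(n+mM)$. Below, $B$ ranges over the members of $\mathcal B$ that do not contain $i$.

1. Run a trial of length $D$. Its winner is the *candidate* $k_i$. In all later rounds outside trials, play $k_i$.
2. Set $N_i(B,j,k)=0$ for all $B$, all agents $j$ and all decisions $k$.
3. For each stage $s=0,1,\dots,Z$:
   - Compute the *deficits* $Q_i(B)=\big(s-\sum_jN_i(B,j,k_i)\big)_+$. The agent is *active* if $\sum_BQ_i(B)\ge V$.
   - During the next $n$ rounds, if active and holding no token, run a trial of length $n$. Take $V$ tokens labelled with its winner.
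   - If active, spend one token. If its label is $k$, add $1$ to $N_i(B,i,k)$ for every $B$.
   - Perform $M$ *exchanges*, each of $m$ rounds, as follows.
     - Broadcast the table $N_i$ $m$ times. From each neighbor $u$, accept the table $N_u$ that appears in more than half of these rounds, if there is one.
     - For each accepted table and each $B\not\ni u$, replace $N_i(B,\cdot,\cdot)$ by its entrywise maximum with $N_u(B,\cdot,\cdot)$.
     - If tables were accepted from more than $\ell$ members of $B$, set $N_i(B,\cdot,\cdot)=\infty$.
4. *Certify* $k_i$ if $\sum_jN_i(B,j,k_i)\ge VL$ for every $B$.

---

The procedure takes $2D$ rounds. Table entries lie in $\{0,1,\dots,\infty\}$, and malformed tables are ignored. Nobody is active in stage $0$. Each agent therefore spends at most $Z$ tokens and runs at most $L+1$ trials of length $n$, which we call *short* trials.

Suppose that the optimal decision $k^*$ is unique. Call an execution *good* if every honest trial has winner $k^*$ and every table sent between honest neighbors is received correctly. The next lemma is the main step.

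**Lemma 1** (Division of Labor). *In a good execution, every set $C$ of honest agents runs at most $\tau(G[C])(L+1)+|C|+1$ short trials, whatever the adversary does.*

*Proof.* Let $\mathcal P$ be the set of pairs $(B,S)$ such that $B\in\mathcal B$, $S$ is a component of $G[C\setminus B]$, and every member of $S$ has at most $\ell$ neighbors in $B\cap C$. Each such $S$ is a pocket of $G[C]$, and $|\mathcal P|\le M|\mathcal B|$.

If a component $S$ of $G[C\setminus B]$ fails the last condition, one of its members sets its $B$-entries to $\infty$ in the first exchange. This value reaches all of $S$ during stage $0$, so these agents always have $Q_i(B)=0$. Hence the total deficit of $i\in C$ is
$$P_i=\sum_{(B,S)\in\mathcal P:\ i\in S}Q_i(B).$$

Fix $(B,S)\in\mathcal P$. Let $a_s(j)$ and $b_s(j)$ be the minimum and the maximum of $N_i(B,j,k^*)$ over $i\in S$ at the start of stage $s$. Here $s=Z+1$ denotes the end of the procedure. Put
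$$U_s=\Big(s-\sum_ja_s(j)\Big)_+,\qquad u_s=\Big(s-\sum_jb_s(j)\Big)_+ .$$
In stage $s$, every $i\in S$ has $u_s\le Q_i(B)\le U_s$. Let $x_{i,s}$ indicate that $i$ is active, and let $y_s=\sum_{i\in S}x_{i,s}$.

Entries never decrease, and the exchanges of a stage carry every member's $B$-entries to all of $S$. Hence $a_{s+1}(j)\ge b_s(j)$ for all $j$, and $a_{s+1}(j)\ge a_s(j)+x_{j,s}$ for $j\in S$. It follows that
$$U_{s+1}\le u_s+1,\qquad U_{s+1}\le(U_s+1-y_s)_+ .$$
Squaring the second inequality and using $(1-y_s)^2\le M^2$, we obtain
$$U_sy_s-u_s=U_s(y_s-1)+(U_s-u_s)\le\frac{U_s^2-U_{s+1}^2+M^2}{2}+(U_s-U_{s+1}+1).$$
Since $U_0=u_0=0$, summing over $s=0,\dots,Z$ gives
$$\sum_{s=1}^Z(U_sy_s-u_s)\le(Z+1)\Big(\frac{M^2}2+1\Big)\le3M^2Z.\tag{3}$$

Now let $z\in[0,1]^C$ be optimal in (1) for $G[C]$. The activity rule gives $(x_{i,s}-z_i)(P_i-V)\ge0$ in every stage. Summing over $i\in C$ and using $\sum_{i\in S}z_i\ge1$,
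$$V\Big(\sum_{i\in C}x_{i,s}-\tau(G[C])\Big)\le\sum_{i\in C}x_{i,s}P_i-\sum_{i\in C}z_iP_i\le\sum_{(B,S)\in\mathcal P}(U_sy_s-u_s).$$
Sum over $s=1,\dots,Z$ and apply (3). The number of tokens spent by $C$ is at most
$$\tau(G[C])Z+\frac{3M^3|\mathcal B|Z}V=\tau(G[C])Z+V.$$
An agent that spends $t$ tokens runs $\lceil t/V\rceil$ short trials, and the lemma follows. ∎

Forged tokens can only reduce deficits, which is why the argument needs no agreement among the agents. They cannot cause a false certificate either, because they are never counted under the hypothesis $B=F$.

**Theorem 3.** *Let $p=r(n)/(n\Delta)$ and $\xi=M^3(Z+1)e^{-2m(1/2-\rho)^2}$, or $\xi=0$ if $\rho=0$. For every legal pair and attack, the following hold conditionally on the history before the call.*

*(a) Some honest agent certifies a suboptimal decision with probability at most $(2eMp)^L+\xi$. Each honest agent has regret at most $(L+1)r(n)+2r(D)$ during the call.*

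*(b) Suppose that $k^*$ is unique, and let $\beta=Mr(D)/(D\Delta)+M(L+1)p+\xi$. All honest agents certify $k^*$ with probability at least $1-\beta$. The regret of any set $C$ of honest agents during the call is at most*
$$\big(\tau(G[C])+\beta|C|\big)(L+1)\,r(n)+(|C|+1)\,r(n)+2|C|\,r(D).$$

*Proof (Sketch).* Unless decoding fails, a false certificate requires $L$ honest trials with suboptimal winners. In a good execution no deficit exceeds $V$, so every honest agent certifies. Lemma 1 bounds the number of trials. The Appendix has the details. ∎

### 4.2 The Cooperative Algorithm

A trial of length $n$ costs about $c\ln n$ and errs with probability about $1/n$. Many short trials therefore reach a given confidence at the same total cost as one long run. Algorithm 2 accumulates this confidence over epochs, so it needs no horizon.

---

**Algorithm 2.** $\mathsf{Certify\text{-}and\text{-}Commit}$ for agent $i$

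For each epoch $h=1,2,\dots$, ending at round $T_h=\lceil e^{h^2}\rceil$:

1. Call $\mathsf{Certify}$ with $n=\lceil e^{\sqrt h}\rceil$, $L=\lceil2\sqrt h+h^{1/4}\rceil$ and $m=h^2$. If the call would not fit in the epoch, skip it and certify nothing.
2. If the same decision was certified in every epoch $g$ with $\sqrt h\le g\le h$, play it for the rest of the epoch.
3. Otherwise, run $\mathsf{Alg}$ afresh for the rest of the epoch.

---

**Lemma 2** (Privacy Guarantee). *If $\mathsf{Alg}$ is $(\epsilon,\delta)$-private, so is Algorithm 2.*

*Proof.* An agent reads its records only inside runs of $\mathsf{Alg}$, and these occupy disjoint intervals of rounds. Everything else it does depends only on the decisions made in those runs, the messages it receives, and independent coins.

Change the record of round $t$. Stop the interaction just before the run that contains $t$, or at $t$ if there is no such run. The stopped history has the same law under both record sequences. If there is no such run, the record is never read. Otherwise, given the stopped history, the decisions of that run are $(\epsilon,\delta)$-indistinguishable, and the rest is post-processing. Averaging over the stopped history proves the claim. ∎

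**Theorem 4.** *Suppose that $c(\theta)=\limsup_n r(n)/\ln n$ is finite for every $\theta\in\Theta$. Then Algorithm 2 is byzantine-proof. If $\theta$ has a unique optimal decision, then for every legal $(G,F)$, every $\rho<1/2$ and every set $C$ of honest agents,*
$$\limsup_{T\to\infty}\ \sup_{\text{attacks}}\ \frac{R_C(T)}{\ln T}\ \le\ \tau(G[C])\,c(\theta).$$

*Proof (Sketch).* The call in epoch $h$ costs $(\tau c+o(1))2h$ and errs with probability at most $e^{-2h-4}$. These error probabilities multiply across epochs, so wrong commitments have bounded total cost. So does step 3. About $\sqrt{\ln T}$ epochs begin by round $T$. The Appendix has the details. ∎

Taking $C=[M]\setminus F$ and comparing with Theorem 2 gives our main result.

**Corollary 1** (Optimal Group Regret). *Let $\mathsf{Alg}$ be as in Theorem 4, and let $\theta$ have a unique optimal decision. If $c(\theta)=c^*(\theta)$, then on every legal pair the worst-case group regret of Algorithm 2 is*
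$$\big(\tau(G-F)\,c^*(\theta)+o(1)\big)\ln T,$$
*and no private, byzantine-proof protocol has a smaller constant.*

*For $\epsilon$-private Bernoulli bandits with means in $(0,1)$ and a unique best arm, the optimal constant is*
$$\tau(G-F)\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm d_\epsilon(\mu_k,\mu_*)}.$$
*For each $\eta>0$, one protocol is within a factor $1+\eta$ of it for all such instances and all legal pairs.*

**Remark 2** (Simultaneous Privacy and Robustness). The obstacle raised in [6] was that privacy favors summaries, while robust estimation needs individual samples. Winners of trials serve both purposes. Each is a private summary, and there are enough of them to vote.

**Remark 3** (Structured and Contextual Problems). Neither reduction uses the structure of $\Theta$. The asymptotically optimal non-private algorithms for linear bandits [14] and for general interactive decision-making [5] can serve as $\mathsf{Alg}$, on the classes where their guarantees hold. The network contributes the same factor in each case.

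**Remark 4** (Coalitions and Unequal Costs). Theorem 4 holds for all sets $C$ at once. When $c=c^*$, Theorem 2 applied to $G[C]$ shows that no honest coalition could lower its constant by leaving and running its own private protocol under the same trust assumption.

To minimize a weighted regret $\sum_iw_iR_{\{i\}}$ with $w_i\in(0,1]$, give agent $i$ the activity threshold $w_iV$. Both proofs then go through with the objective $\sum_iw_iz_i$ in (1).

**Remark 5** (Lower-Order Terms). Convergence in Theorem 4 is slow, but Theorem 3 can be used directly at a fixed horizon. Suppose that $\rho=0$ and $r(n)\le c\ln n$ for $n\ge2$, and that $T\ge8$, $c\ge1$ and $\Delta\le1$ are known.

Make one call with $m=1$, with $n$ a large fixed power of $\lceil Mc\ln T/\Delta\rceil$, and with $L=\lceil2\ln T/\ln n\rceil$. Then play the certified decision, or run $\mathsf{Alg}$ if there is none. These choices give $2eMp\le n^{-1/2}$ and $\beta\le1/\ln T$, so the group regret is at most
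$$2\tau(G-F)\,c\ln T+O\Big(Mc\ln\frac{M|\mathcal B|\,c\ln T}{\Delta}\Big).$$

## 5 Examples

We now evaluate the pocket number.

**Proposition 1.** *Let $(G,F)$ be legal.*

*(a) We always have $\tau(G-F)\le\tau(G)+|\partial F|$.*

*(b) In the $f$-total model, let $H$ have $v>f$ vertices. Then $\tau(H)\ge v/(v-f)$, with equality if $H$ stays connected after deleting any $f$ or fewer vertices. If all degrees are at most $f$, then $\tau(H)=v$.*

*(c) In the $\ell$-local model, let $G$ be $d$-regular with second-largest adjacency eigenvalue $\lambda<d-2\ell$. Then*
$$\tau(G-F)\le\frac{d-\lambda}{d-2\ell-\lambda}.$$

*Proof.* (a) A pocket of $G-F$ either meets $\partial F$ or is a pocket of $G$. Take an optimal vector for $G$, discard its entries on $F$, and add weight $1$ to each vertex of $\partial F$.

(b) Every set of $v-f$ vertices contains a pocket, and averaging over these sets gives the lower bound. Under the connectivity assumption, every pocket has at least $v-f$ vertices, so $z_i=1/(v-f)$ is feasible. If all degrees are at most $f$, every single vertex is a pocket.

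(c) Each member of a pocket $S$ of $G-F$ has at least $d-2\ell$ neighbors in $S$. With $\mathbf A$ the adjacency matrix of $G$,
$$(d-2\ell)|S|\le\mathbf 1_S^\top\mathbf A\mathbf 1_S\le\lambda|S|+(d-\lambda)|S|^2/M.$$
Thus $|S|\ge M(d-2\ell-\lambda)/(d-\lambda)$, and a uniform vector $z$ gives the bound. ∎

**Contaminated Messages.** In [6], messages are contaminated at random and no agent is fully adversarial. This is the case $\mathcal B=\{\emptyset\}$, where $\tau=1$ on every connected network. Once agents may repeat and re-broadcast what they know, the clique covering number disappears. So does the condition relating the contamination rate to the gaps.

**Sparse Networks.** The two-dimensional torus is $4$-regular and $4$-connected. In the $f$-total model with $f\le3$, its pocket number under attack is at most $M/(M-f)+4f$. This stays bounded as $M$ grows, although byzantine agreement on the torus is impossible for $f\ge2$ [4]. At $f=4$, the pocket number jumps to the number of honest agents, and cooperation no longer improves the constant.

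**Many Byzantine Agents.** Fix $d$, $\ell\ge1$ and a bound on $\lambda$ as in part (c). The set $F$ may contain a constant fraction of all agents. The group regret is nevertheless asymptotically $O(c^*\ln T)$, with a constant independent of $M$. Summing the individual bounds of [11] on the same network gives order $M\ln^2T$ at a fixed instance.

## 6 Related Work

**Multi-Agent Bandit Algorithms.** Without privacy or faults, Wang et al. [20] attain the centralized constant on a connected graph by electing one agent to explore. This corresponds to $\tau=1$. We take the requirement that the network be unknown, and our three motivating questions, from [6].

**Robust Sequential Decision-Making.** The closest results are those of Zhu et al. [22] and Hu, Wang and Chen [11]. The former improve on isolated learning by a constant factor. The latter gain a factor of the neighborhood size, at the cost of an extra logarithm. Mitra et al. [15] use a central server.

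Vial, Shakkottai and Srikant [19] block neighbors that give bad recommendations. They assume that the honest subgraph is connected and that some honest agent is assigned the best arm. Theorem 2 does not apply under such promises.

**Private Sequential Decision-Making.** The private single-agent constant and the algorithms approaching it are due to Azize et al. [2]. Privacy and robustness have been studied together for one bandit learner with contaminated rewards [21], and for distributed optimization with a server [1].

**Techniques.** General adversary structures are from [10], and local fault bounds are from [12]. Our lower bound adapts the simulation arguments of distributed computing [4, 8]. Running a procedure once for each candidate fault set is a known device in consensus [18]. Recommending a decision from the empirical distribution of plays appears in [3].

The threshold rule and its quadratic potential come from max-weight scheduling [17] and the drift-plus-penalty method [16]. Our contribution to that method is to treat missing evidence under each fault hypothesis as a queue, and to show that the guarantee survives when an adversary tampers with the agents' copies of the queues.

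## 7 Conclusion

The optimal asymptotic regret of private, byzantine-proof cooperation is a product of two factors. One depends only on the decision problem and the privacy level. The other depends only on the honest network and the trust assumption.

Three limitations remain. First, although Algorithm 2 communicates in only $O(\ln^2T)$ rounds, its tables have up to $MK|\mathcal B|$ entries. This is polynomial for fixed $f$, but exponential in the local model. Second, when several decisions are optimal, we prove only a regret of $O(\ln^{3/2}T)$. Third, for a known network with reliable links and $\ell=M$, our bounds place the worst-case factor between $\tau(G)$ and $\tau(G)+\max_{F\in\mathcal B}|\partial F|$, and we leave its exact value open.

## Appendix

### Proof of Theorem 2

When $F$ is silent, the honest agents run exactly as they would on $H=G-F$. Let $S$ be a pocket of $H$, and let $B$ be its boundary in $H$.

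Let $G'$ be the graph on $[M]$ whose edges are the edges of $H$ with an endpoint in $S$. The pair $(G',B)$ is legal: $B\in\mathcal B$, each member of $S$ has at most $\ell$ neighbors in $B$, and all other honest agents are isolated.

Define an attack on $(G',B)$ as follows. The adversary simulates every agent of $H$ outside $S$. The simulated agents follow the protocol on records that the adversary draws from $\theta$. Messages between $S$ and the simulated members of $B$ pass over the real links.

This attack is available under every true instance $\theta'\in\Theta$. Since the protocol is byzantine-proof, $R_S(T)=o(T^a)$ under this attack, for every $\theta'$ and every $a>0$. When $\theta'=\theta$, the decisions of $S$ have the same joint law as in the original execution on $H$.

Now let a single agent simulate both $S$ and the attack. For each round of the protocol, it plays the $|S|$ decisions of $S$ one after another and passes each outcome to the corresponding simulated agent. This algorithm does not use the horizon. Its regret after $|S|T$ rounds is $R_S(T)$, and regret is nondecreasing, so it is consistent.

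The algorithm is also private. Changing one of its records changes one record of one member $i\in S$. The rest of the simulation, with the other records fixed, is an environment for $i$ in the sense of Definition 1. That environment can output the whole sequence of decisions.

The definition of $c^*$ now gives $\liminf_TR_S(T)/\ln T\ge c^*(\theta)$ in the original execution.

For the group bound, we may assume $c^*(\theta)>0$. Fix $0<c'<c^*(\theta)$. There are finitely many pockets, so for all large $T$ the vector $z_i=R_{\{i\}}(T)/(c'\ln T)$ is feasible in (1) for $H$. Hence $R_{[M]\setminus F}(T)\ge\tau(H)\,c'\ln T$. Let $c'$ increase to $c^*(\theta)$. ∎

For the second claim of Remark 1, let $F=\emptyset$ and $\ell=M$. Then $(G,B)$ is itself legal, and $S$ has no outside neighbors other than $B$. The proof therefore works with $G'=G$.

### Proof of Theorem 3

**Decoding.** A table sent between honest neighbors is received correctly unless the adversary controls at least $m/2$ of its copies. The number of controlled copies is stochastically dominated by a binomial variable with parameters $(m,\rho)$. By Hoeffding's inequality, the failure probability is at most $e^{-2m(1/2-\rho)^2}$. There are at most $M^2$ directed links and $M(Z+1)$ exchanges. So all these tables are received correctly, except with probability $\xi$.

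**Trials.** Give each of the at most $M(L+1)$ potential honest short trials its own independent supply of records and coins, to be used if and when the trial starts. Records are i.i.d. and nobody sees the future, so this does not change the law of the execution.

The potential winners are then independent, and by (2) each is suboptimal with probability at most $p$. Given that a short trial starts, its expected regret is $r(n)$.

An agent's first trial costs $r(D)$. It then plays its candidate for at most $D$ rounds, which by (2) costs at most another $r(D)$. Thus the regret of a set $C$ of honest agents during the call is at most
$$r(n)\,\mathbb E[\text{number of short trials run by }C]+2|C|\,r(D).\tag{4}$$

**Part (a).** The regret bound follows from (4), since an agent runs at most $L+1$ short trials.

Suppose that decoding succeeds. Under the hypothesis $B=F$, honest agents merge entries only from honest neighbors. They never set these entries to $\infty$, because $(G,F)$ is legal. By induction over the updates, $N_i(F,j,k)$ is zero for $j\in F$. For honest $j$, it is at most the number of tokens labelled $k$ that $j$ has spent.

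An honest agent therefore certifies $k$ only if honest agents have spent at least $VL$ tokens labelled $k$. This requires at least $L$ short trials with winner $k$. The probability that at least $L$ potential winners are suboptimal is at most
$$\binom{M(L+1)}{L}p^L\le(2eMp)^L.$$

**Part (b).** By (2) and a union bound, the execution is good with probability at least $1-\beta$.

Consider a good execution, an honest agent $i$ and a hypothesis $B\not\ni i$. The deficit $Q_i(B)$ is an integer that starts at $0$ and grows by at most one per stage. Whenever it is at least $V$, the agent is active and spends a token labelled $k_i=k^*$, so the deficit does not grow. Hence it never exceeds $V$. At the end,
$$\sum_jN_i(B,j,k^*)\ge Z+1-V>VL,$$
and the agent certifies $k^*$.

Lemma 1 bounds the number of short trials run by $C$ in a good execution. In any execution, this number is at most $|C|(L+1)$. Substituting these bounds in (4) completes the proof. ∎

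### Proof of Theorem 4

Fix $\theta$ and $\rho$, and assume that some gap is positive, since otherwise there is no regret. The constants and $o(1)$ terms below may depend on $\theta,\rho,M,\mathcal B$ and $\mathsf{Alg}$. They do not depend on the legal pair or the attack.

In epoch $h$ we have $V=O(\sqrt h)$, $Z=O(h)$, $D\ge n$ and $\ln D=\sqrt h+O(\ln h)$. The call therefore fits in all but finitely many epochs. The quantities in Theorem 3 satisfy
$$r(n)\le(c(\theta)+o(1))\sqrt h,\qquad r(D)=O(\sqrt h),$$
$$p=O\big(\sqrt h\,e^{-\sqrt h}\big),\qquad \xi\le e^{-\Omega(h^2)},\qquad \beta=O\big(he^{-\sqrt h}\big).$$

Let $J$ be the epoch containing round $T$, so that $(J-1)^2\le\ln T$. Gaps are nonnegative, so it suffices to bound the regret through the end of epoch $J$.

**Wrong commitments.** For large $h$,
$$L\ln\frac1{2eMp}\ge\big(2\sqrt h+h^{1/4}\big)\big(\sqrt h-O(\ln h)\big)\ge2h+5.$$
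By Theorem 3(a), the conditional probability of a false certificate in epoch $h$ is then at most $e^{-2h-4}$.

A wrong commitment in epoch $h$ requires a false certificate in each of the epochs $\lceil\sqrt h\rceil,\dots,h$. For large $h$, this has probability at most
$$\exp\Big(-\sum_{g=\lceil\sqrt h\rceil}^h(2g+4)\Big)\le\exp\big(-h^2-4h+5\sqrt h\big)\le e^{-h^2-h}.$$
The epoch has at most $2e^{h^2}$ rounds. Step 2 therefore contributes $O(\sum_he^{-h})=O(1)$ regret in total.

**Arbitrary instances.** By Theorem 3(a), the call in epoch $h$ costs each honest agent $O(h)$. Step 3 costs $O(\ln T_h)=O(h^2)$. Each honest agent thus has regret $O(J^3)=O(\ln^{3/2}T)$, and the protocol is byzantine-proof.

**Unique optimal decision.** An honest agent reaches step 3 in epoch $h$ only if it failed to certify $k^*$ in some epoch $g$ with $\sqrt h\le g\le h$. By Theorem 3(b), this has probability at most
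$$\sum_{g\ge\sqrt h}O\big(ge^{-\sqrt g}\big)=O\big(e^{-h^{1/4}/2}\big).$$
The fresh run costs $O(h^2)$, so step 3 also contributes $O(1)$ regret in total.

By Theorem 3(b), the call in epoch $h$ costs $C$ at most
$$\big(\tau(G[C])+o(1)\big)\,(2+o(1))\sqrt h\,\big(c(\theta)+o(1)\big)\sqrt h+O(\sqrt h)=\big(\tau(G[C])\,c(\theta)+o(1)\big)\,2h.$$
Finally, $\sum_{h\le J}2h=J(J+1)\le(1+o(1))\ln T$. Summing over epochs gives
$$R_C(T)\le\big(\tau(G[C])\,c(\theta)+o(1)\big)\ln T,$$
uniformly over attacks. ∎
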